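# Transformer Gradients with Attention Dropout Can Be Sampled in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention dropout multiplies the $n\times n$ attention matrix entrywise by independent Bernoulli variables. This destroys the low-rank structure on which almost linear time gradient algorithms depend. Must a transformer trained with attention dropout pay quadratic time? We show that it must if the mask is supplied as a black box, but not if the algorithm draws the mask itself. For transformers of constant depth and logarithmic width with bounded queries and keys, we sample the gradient in time $n^{1+o(1)}/\delta$. Under a suitable coupling, the sample is within any prescribed $1/\mathrm{poly}(n)$ of the gradient under independent dropout, except with probability $\delta$. For every inverse polynomial $\delta$ we also obtain truly subquadratic time. Both results are unconditional and allow causal masks, residual connections and general smooth losses. The main tool is a random $0/1$ matrix that multiplies quickly and whose product with any thin integer matrix has almost the same law as that of a Bernoulli matrix.

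## 1 Introduction

A transformer on $n$ tokens forms an $n\times n$ attention matrix in every layer, and this matrix dominates the cost of training on long inputs. When queries and keys are bounded, it is very close to a matrix of rank $n^{o(1)}$. Alman and Song used this to approximate one attention layer [AS23] and its gradient [AS24] in time $n^{1+o(1)}$. Liang, Sha, Shi, Song and Zhou [LSS+24] extended the method to multi-layer models with practical components. They cover the causal mask, although it has full rank, and they count dropout among the linear-time operations outside attention.

Dropout is also applied *inside* attention, where each attention weight is erased independently [DCLT19, LLH+19]. This second mask has none of the structure of the causal one. Drawing it already takes quadratic time, and the gradient must use the same mask as the forward pass.

Training, however, does not require any particular mask. It requires a gradient with the right distribution. We show that this distribution can be sampled without drawing the $n^2$ bits.

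### 1.1 Key background

Fix a rational keep probability $p\in(0,1)$ with denominator $q$, such as $p=9/10$. We treat $p$ and $q$ as constants. A *dropout mask* is a matrix $Z\in\{0,1\}^{n\times n}$ with independent Bernoulli$(p)$ entries. The *attention mask* $M$ is either the all-ones matrix or the causal mask $M_{ij}=\mathbf 1[j\le i]$.

**Definition 1.1 (Self-attention with dropout).** For $X\in\mathbb R^{n\times d}$ and $W_Q,W_K,W_V\in\mathbb R^{d\times d}$, let $A=\exp(XW_QW_K^\top X^\top/d)$, with $\exp$ taken entrywise. Let $f(X)=\mathrm{diag}((M\odot A)\mathbf 1_n)^{-1}(M\odot A)$. Define
$$\mathsf{Attn}(X;Z)=p^{-1}\,(Z\odot f(X))\,XW_V .$$

**Definition 1.2 (Multi-layer transformer with dropout).** For independent dropout masks $Z_1,\dots,Z_m$, set
$$T_0=g_0(X),\qquad T_\ell=g_\ell\big(T_{\ell-1},\,\mathsf{Attn}_\ell(T_{\ell-1};Z_\ell)\big),\qquad L=\sum_{i=1}^nL_i\big((T_m)_i\big).$$
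Each $g_\ell$ acts on every row separately, so it can contain residual connections, normalization and an MLP. The vector $\theta\in\mathbb R^P$ lists all weights, together with any chosen entries of $X$, such as a soft prompt.

**Definition 1.3 (Simulation).** A random vector $\widetilde g$ is an *$(\epsilon,\delta)$-simulation* of the gradient if it can be coupled with $Z_1,\dots,Z_m$ so that
$$\Pr\big[\,\|\widetilde g-\nabla_\theta L\|_\infty>\epsilon\,\big]\le\delta .$$

We allow $\epsilon$ to be an arbitrary inverse polynomial. A simulation must therefore reproduce the fine structure of the dropout noise, and matching its mean and covariance is not enough.

### 1.2 Our contributions

**Theorem 1.4 (Main result, informal version of Theorem 4.2).** Consider a smooth transformer with $m=O(1)$ layers, width $d=O(\log n)$, and query and key entries of size $o(\sqrt{\log n})$. For every constant $c$, an $(n^{-c},\delta)$-simulation of its gradient can be drawn in time $n^{1+o(1)}/\delta$. For $\delta=n^{-C}$ with any constant $C\ge1$, time $n^{2-\Omega(1/C)}$ suffices.

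In particular, the time is almost linear for every $\delta=n^{-o(1)}$. The paper contains three further results.

- We sample the product of a Bernoulli matrix with a thin integer matrix, within small total variation distance, in time nearly linear in $n$ (Theorem 4.1). As a special case, $n$ independent random subset sums of $n$ given $O(\log n)$-bit integers can be drawn, jointly within distance $\delta$, in time $\widetilde O(n/\delta)$.
- We obtain the same bound for the lower triangular part of a Bernoulli matrix. This needs a separate entropy argument (Appendix C).
- We show that reading a given mask takes quadratic time, and that Gaussian noise is not a valid substitute at this accuracy (Proposition 4.3).

## 2 Related Work

**Attention acceleration.** The algorithms of [AS23, AS24, LSS+24] rest on polynomial approximation of the exponential [AA22]. Later work treats large entries in constant dimension [GHS+25] and proves lower bounds for many heads and layers [SXYY26]. These papers do not apply dropout to the attention matrix. We know of no earlier truly subquadratic algorithm with the guarantee of Definition 1.3.

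**The cost of dropout.** Dropout is due to Srivastava et al. [SHK+14]. FlashAttention regenerates its mask from a generator state [DFE+22], and [MLK24] overlaps the generation with other work. Both still produce every mask entry. Cheaper methods change the noise. They drop whole columns [LLH+19], use a Gaussian approximation [WM13], share one perturbation up to signs [WVB+18], or use a deterministic penalty [AOI26].

**Simulating random matrices.** Householder Dice [Lu21] simulates products with Gaussian and Haar matrices exactly. It relies on rotational invariance, which Bernoulli matrices lack. Trapdoored matrices [VZ25, BN25] multiply quickly and look random to efficient observers, under cryptographic assumptions.

The closest unconditional result is the generator of Chen and Grossman [CG19]. It fools observers who see a short message from each row. Its matrices have low rank over $\mathbb F_2$, which does not by itself give fast multiplication over the integers. Like them, we use rows that are independent given a shared key.

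**Techniques we borrow.** Reading several random strings at independent offsets goes back to Maurer's cipher [Mau92]. Hypercontractivity is combined with a random partition of coordinates in [GKK+07]. We also use entropy increments of random walks [KV83], a dyadic decomposition of the causal mask as in [HJK+24], the Four Russians method [ADKF70], and forward-mode differentiation [Wen64].

**Roadmap.** Section 3 gives the assumptions and one analytic tool. Section 4 states the results, and Section 5 explains the ideas. Section 6 discusses extensions and Section 7 concludes. The remaining proofs are in the appendix.

## 3 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$, $H_j$ for row $j$ of a matrix $H$, and $\odot$ for the entrywise product. The norm $\|\cdot\|_\infty$ is the largest absolute entry. Total variation distance is $d_{\rm TV}$, Shannon entropy is $\mathrm{Ent}$, and mutual information is $I$. Logarithms are natural unless marked. Algorithms run on a word RAM with $O(\log n)$-bit words and can draw uniform integers from a given range.

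### 3.1 Assumptions on the model

**Assumption 3.1.**

1. We have $m=O(1)$, $d=O(\log n)$ and $P=n^{o(1)}$. Inputs and weights are fixed-point numbers with $O(\log n)$ bits.
2. The row maps of $g_\ell$ and the losses $L_i$ are twice continuously differentiable in their arguments and weights. On polynomially bounded arguments, their values and first two derivatives are polynomially bounded, uniformly over rows. Values and first derivatives can be computed to any inverse polynomial accuracy in time $n^{o(1)}$.
3. For a given $R=o(\sqrt{\log n})$, with probability at least $1-\delta_0$ over the dropout masks, every layer satisfies $\|T_{\ell-1}W_{Q_\ell}\|_\infty\le R$ and $\|T_{\ell-1}W_{K_\ell}\|_\infty\le R$.

Item 3 is the hypothesis of the low-rank lemma used in [AS23, LSS+24]. We impose it only on the model with true dropout.

### 3.2 Fourier analysis

Let $\Gamma$ be the product of the cyclic groups whose orders are the prime factors of $q$, counted with multiplicity. Thus $|\Gamma|=q$. Fix $\psi:\Gamma\to\{0,1\}$ with exactly $pq$ ones. If $U$ is uniform in $\Gamma^w$, then the $\psi(U_j)$ are independent Bernoulli$(p)$ variables.

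A character of $\Gamma^w$ has the form $\chi(u)=\prod_j\chi_j(u_j)$. Its support is $\{j:\chi_j\ne1\}$, and $|\chi|$ is the size of the support. Norms and Fourier coefficients on $\Gamma^w$ refer to the uniform probability measure.

**Fact 3.2 (Hypercontractivity).** For $r>2$, $r'=r/(r-1)$ and $F:\Gamma^w\to\mathbb R$,
$$\sum_\chi (qr)^{-|\chi|}\,|\widehat F(\chi)|^2\le\|F\|_{r'}^2 .$$

This is the General Hypercontractivity Theorem of [O'D14, Chapter 10] with noise parameter $(qr)^{-1/2}$. That theorem allows every parameter up to $(r-1)^{-1/2}q^{-1/2+1/r}$.

## 4 Main Results

Section 4.1 treats one mask, Section 4.2 treats the whole model, and Section 4.3 compares the result with other approaches.

### 4.1 Fast sampling for a single mask

Call $H\in\mathbb Z^{n\times k}$ *$s$-small* if its entries have $O(\log n)$ bits and its rows have at most $e^s$ distinct subset sums. Any $H$ with $O(\log n)$-bit entries is $s$-small for $s\ge k\log(2n\|H\|_\infty+1)$.

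**Theorem 4.1 (Sampling a Bernoulli product).** Let $s\ge\log n$ be an integer. In each part below there is a random $0/1$ matrix $\widetilde Z$, drawn independently of $H$, such that every $s$-small $H\in\mathbb Z^{n\times k}$ satisfies
$$d_{\rm TV}\big((M\odot\widetilde Z)H,\ (M\odot Z)H\big)\le\delta .$$
The stated time covers drawing a description of $\widetilde Z$ and computing $(M\odot\widetilde Z)H$ exactly.

- **Part 1.** For any $\delta\in(0,1)$, the time is $nks^4\delta^{-1}\,\mathrm{polylog}(ns/\delta)$.
- **Part 2.** Let $C\ge1$ be a fixed integer and let $k,s=n^{o(1)}$. One can take $\delta=o(n^{-C})$ with time $n^{2-\gamma+o(1)}$, where $\gamma=1/(2+(2C+4)\log_2q)$.

Part 1 is proved in Appendices B and C, and Part 2 in Appendix D.

> **Algorithm 1: Sampling the dropout gradient (Part 1)**
>
> **procedure** Square$(H_1,\dots,H_w;\ \lambda)$
> 1. Set $B=8qs^2$ and $N=\lambda w$.
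> 2. For each $j\in[w]$, draw a uniform color $\mathrm{col}(j)\in[B]$ and a uniform offset $\zeta_j\in\Gamma$.
> 3. For each $b\in[B]$, draw a uniform string $\xi_b\in\Gamma^{N+w}$.
> 4. By FFT, tabulate $\mathrm{Tab}_b(a)=\sum_{j:\,\mathrm{col}(j)=b}\psi(\zeta_j+\xi_b(a+j))H_j$ for all $b\in[B]$ and $a\in[N]$.
> 5. For each of $w$ rows, draw fresh uniform $a_1,\dots,a_B\in[N]$ and output $\sum_b\mathrm{Tab}_b(a_b)$.
>
> **procedure** Product$(H,\delta)$
> 1. Set $\lambda=\lceil72qs^2\lceil\log_2n\rceil/\delta\rceil$.
> 2. If $M$ is all ones, call Square once with $w=n$.
> 3. Otherwise sample the diagonal directly, call Square on each dyadic square below it (Appendix C), and add the results.
>
> **procedure** Gradient$(X,\theta,\delta)$
> 1. Compute $T_0$ and its $P$ partial derivatives.
> 2. For $\ell=1,\dots,m$, form the matrix $H^{(\ell)}$ of Lemma E.2. Obtain $T_\ell$ and its partial derivatives from Product$(H^{(\ell)},\delta/m)$.
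> 3. Return the gradient of the loss by the chain rule.

### 4.2 Fast sampling for multi-layer transformers

**Theorem 4.2 (Main result, formal version of Theorem 1.4).** Suppose Assumption 3.1 holds, and let $c>0$ be any constant.

- **Part 1.** For every $\delta\in(0,1)$, an $(n^{-c},\delta+\delta_0)$-simulation can be drawn in time $n^{1+o(1)}/\delta$.
- **Part 2.** For every fixed integer $C\ge1$, an $(n^{-c},n^{-C}+\delta_0)$-simulation can be drawn in time $n^{2-\gamma+o(1)}$, with $\gamma$ as in Theorem 4.1.

On the same event of the same coupling, the algorithm also returns the loss and all hidden states to accuracy $n^{-c}$.

*Proof.* Lemma E.2 gives a deterministic $n^{1+o(1)}$-time algorithm that uses $Z_\ell$ only through one product $(M\odot Z_\ell)H^{(\ell)}$. The matrix $H^{(\ell)}$ is $s$-small with $k,s=n^{o(1)}$, and it is determined by the input and the earlier products.

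Run this algorithm once with true masks and once with independent matrices from Theorem 4.1. In Part 1, use distance $\delta/m$ per layer. As long as the earlier products agree, both runs form the same $H^{(\ell)}$. The next products can then be coupled to agree except with probability $\delta/m$. We extend the coupling to the true masks by drawing each from its conditional law given its product.

The two outputs are thus equal except with probability $\delta$. By Lemma E.2, the run with true masks is accurate except with probability $\delta_0$. The time bound follows from Theorem 4.1 when $\delta\ge1/n$. For smaller $\delta$, use true masks and direct multiplication. Part 2 follows in the same way, since $m\cdot o(n^{-C})\le n^{-C}$ for large $n$. ∎

### 4.3 Beyond the previous work

One might try to treat dropout as [LSS+24] treat the causal mask, by multiplying quickly with the given matrix. One might instead use Gaussian noise, for which [Lu21] provides fast products. Neither approach reaches the accuracy of Theorem 4.2.

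**Proposition 4.3.** There is a one-layer model satisfying Assumption 3.1 with $\delta_0=0$ for which the following hold.

- **Part 1.** An algorithm that inspects at most $n^2/2$ entries of a dropout mask finds the gradient for that mask to accuracy $n^{-2}$ with probability only $O(1/n)$.
- **Part 2.** Replace the mask entries by independent Gaussians of the same mean and variance. The resulting gradient is an $(n^{-2},\delta)$-simulation only if $\delta\ge1-O(1/n)$.

The proof is in Appendix F.

## 5 Technical Overview

### 5.1 Using each mask from one side

Back-propagation multiplies by $Z$ and later by $Z^\top$, on vectors that depend on the first product. We avoid this dependence. The model has only $n^{o(1)}$ parameters, so we can afford to carry all their derivatives forward. After low-rank approximation, a layer and all its derivatives are determined by a single product $(M\odot Z)H$. Each mask row therefore matters only through a message of $n^{o(1)}$ bits.

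### 5.2 Hiding the structure of a row

We color the columns at random. On each color class, a row copies a randomly shifted segment of a shared string. One FFT evaluates all $N$ shifts at once.

This is far from uniform on a single class. However, the message function does not know the coloring. A character that meets $h$ colors has expected squared bias $N^{-h}$, and a character with large support is unlikely to meet few colors. Hypercontractivity turns this decay into the following estimate.

**Lemma 5.1 (Informal version of Lemmas A.2 and B.2).** Suppose a message $Y$ about a row $U$ takes at most $e^s$ values. Given the shared key, its chi-square divergence from the correct law is on average $O(s/N)\cdot(I(U;Y)+e^{-s})$.

Summing over $n$ rows shows that $N=O(ns^2/\delta)$ shifts suffice.

### 5.3 Paying for the causal mask with entropy

The causal triangle splits into squares of side $w=1,2,4,\dots$. For the total time to be almost linear, a square of side $w$ can use only $\lambda w$ shifts with $\lambda=n^{o(1)}$. The worst-case error bound for one square is then $O(s^2/\lambda)$. There are about $n$ squares, so a union bound gives nothing.

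The factor $I(U;Y)$ in Lemma 5.1 removes this difficulty. The contribution of a square is added to a random subset sum of all earlier columns. The information that survives the addition equals the increase in entropy of the running sum. At each scale these increases add up to at most $s$. All squares of one size together therefore obey the same bound as a single square.

## 6 Extensions

**Multi-head attention and other dropout.** With several heads, apply Theorem 4.1 once per head and divide $\delta$ by the number of heads, which is at most $d$. Dropout outside attention has only $n^{1+o(1)}$ variables. It can be drawn explicitly and included in the maps $g_\ell$.

**Whole training runs.** The coupling in Theorem 4.2 allows each $H$ to depend on all earlier products. It therefore extends across optimizer steps. After $K$ steps, the sequence of weights is within total variation distance $K\delta$ of the sequence produced by the same finite-precision computation with true dropout. For $K=n^{o(1)}$, each step can take almost linear time with total distance $o(1)$. For any $K=\mathrm{poly}(n)$, each step can take truly subquadratic time with total distance $1/\mathrm{poly}(n)$.

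**Back-propagation.** Suppose the bound on queries and keys holds for all masks. Then Lemma E.2 also applies to the generated masks. The exact gradient under $\widetilde Z_1,\dots,\widetilde Z_m$ is therefore a $(2n^{-c},\delta)$-simulation, whichever way it is computed.

## 7 Conclusion

Attention dropout uses $n^2$ random variables, but its effect on the hidden states and weight gradients can be sampled in almost linear time. The result is asymptotic, and we have not optimized the powers of $s$.

Two questions remain. We do not know whether an arbitrary inverse polynomial $\delta$ is possible in almost linear time. Also, our guarantee covers any $n^{o(1)}$ chosen entries of the input gradient, but not the joint law of all $nd$ entries.

# Appendix

**Roadmap.** Appendix A gives a Fourier condition under which rows that share a key send almost independent messages. Appendix B verifies the condition for our construction. Appendix C treats the causal mask, and Appendix D treats inverse polynomial distance. Appendix E reduces the gradient to one product per layer. Appendix F proves Proposition 4.3.

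## A Keyed Sources

Throughout the appendix, $\rho=1/(4qs)$. Since $\rho\le1/8$, we have $\rho^s\le e^{-2s}$.

**Definition A.1 (Spread source).** A *keyed source* on $\Gamma^w$ has a random key $\sigma=(\zeta,\kappa)$, where $\zeta$ is uniform in $\Gamma^w$ and independent of $\kappa$. A sample under the key $\sigma$ is $\zeta+\Xi$, where $\Xi$ is drawn from a distribution determined by $\kappa$. Put
$$\mathrm{bias}(\chi)=\mathbb E_\kappa\big|\mathbb E[\chi(\Xi)\mid\kappa]\big|^2 .$$
The source is *$(\eta,s)$-spread* if $\mathrm{bias}(\chi)\le\eta\max\{\rho^{|\chi|},e^{-2s}\}$ for every $\chi\ne1$.

### A.1 Error for one row

**Lemma A.2.** Suppose that:

- $U$ is uniform in $\Gamma^w$, and $Y$ is obtained from $U$ by a fixed, possibly randomized, map.
- The law $\pi$ of $Y$ has at most $e^s$ points in its support.
- $\pi_\sigma$ is the law of the output when $U$ is replaced by a sample from an $(\eta,s)$-spread source under the key $\sigma$.

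Then $\Delta_\sigma=\pi_\sigma/\pi-1$ satisfies $\mathbb E_\sigma\Delta_\sigma=0$ and
$$\mathbb E_\sigma\|\Delta_\sigma\|_{L^2(\pi)}^2\le6\eta\,\big(I(U;Y)+e^{-s}\big).$$

*Proof.* Since $U$ has full support, $\pi_\sigma$ vanishes outside the support of $\pi$. For $y$ in that support, define
$$F_y(u)=\frac{\Pr[Y=y\mid U=u]}{\pi(y)}-1 .$$
This function has mean zero, so
$$\Delta_\sigma(y)=\mathbb E[F_y(\zeta+\Xi)\mid\sigma]=\sum_{\chi\ne1}\widehat F_y(\chi)\,\chi(\zeta)\,\mathbb E[\chi(\Xi)\mid\kappa].$$
Averaging over $\zeta$ gives $\mathbb E_\sigma\Delta_\sigma=0$. With $r=4s$,
$$\mathbb E_\sigma\Delta_\sigma(y)^2=\sum_{\chi\ne1}|\widehat F_y(\chi)|^2\,\mathrm{bias}(\chi)\le\eta\big(\|F_y\|_{r'}^2+e^{-2s}\|F_y\|_2^2\big),\tag{1}$$
where the first step is Parseval's identity in $\zeta$, and the second uses Definition A.1 and Fact 3.2.

We now average over $y\sim\pi$. The function $1+F_y$ is the density of $U$ given $Y=y$. Pinsker's inequality therefore gives
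$$A_1:=\mathbb E_y\|F_y\|_1^2\le2I(U;Y).$$
Since probabilities are at most one,
$$A_2:=\mathbb E_y\|F_y\|_2^2\le\sum_y\frac{\mathbb E_U\big[\Pr[Y=y\mid U]^2\big]}{\pi(y)}\le\sum_y1\le e^s .$$

Let $\tau=1/(2s)$, so that $1/r'=(1-\tau)+\tau/2$. Interpolation of norms gives $\|F_y\|_{r'}\le\|F_y\|_1^{1-\tau}\|F_y\|_2^\tau$. Hence
$$\mathbb E_y\|F_y\|_{r'}^2\le A_1^{1-\tau}A_2^\tau=e\,A_1^{1-\tau}(e^{-2s}A_2)^\tau\le e\,\big(2I(U;Y)+e^{-s}\big),$$
where the first step is Hölder's inequality, the second uses $2s\tau=1$, and the third bounds a weighted geometric mean by a sum.

The average of (1) is thus at most $\eta\,(2e\,I(U;Y)+(e+1)e^{-s})$, which proves the lemma. ∎

### A.2 Error for many rows

**Lemma A.3.** Suppose that:

- Given $\sigma$, the variables $Y_1,\dots,Y_n$ are independent, and $Y_i$ has law $(1+\Delta_{i,\sigma})\pi_i$.
- $\mathbb E_\sigma\Delta_{i,\sigma}=0$ for every $i$.

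Then
$$d_{\rm TV}\Big((Y_1,\dots,Y_n),\ \bigotimes_i\pi_i\Big)\le\frac32\sum_i\mathbb E_\sigma\|\Delta_{i,\sigma}\|^2_{L^2(\pi_i)} .$$

*Proof.* All norms in this proof refer to $\bigotimes_i\pi_i$. Set
$$G_\sigma=\prod_i(1+\Delta_{i,\sigma})-1-\sum_i\Delta_{i,\sigma},\qquad v_\sigma=\sum_i\|\Delta_{i,\sigma}\|_2^2 .$$
The linear terms average to zero over $\sigma$, so the distance equals $\frac12\|\mathbb E_\sigma G_\sigma\|_1$. It suffices to show $\|G_\sigma\|_1\le3v_\sigma$ for each $\sigma$.

Each $\Delta_{i,\sigma}$ has mean zero under $\pi_i$. Products of these functions over distinct index sets are therefore orthogonal. If $v_\sigma\le1$, then
$$\|G_\sigma\|_1^2\le\|G_\sigma\|_2^2=\prod_i(1+\|\Delta_{i,\sigma}\|_2^2)-1-v_\sigma\le e^{v_\sigma}-1-v_\sigma\le v_\sigma^2 .$$
If $v_\sigma>1$, we use that $\prod_i(1+\Delta_{i,\sigma})$ is a probability density. This gives $\|G_\sigma\|_1\le2+\sqrt{v_\sigma}\le3v_\sigma$. ∎

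## B The Shift Source

**Definition B.1 (Shift source).** The source $\mathsf{Shift}(w,B,N)$ has $\kappa=(\mathrm{col},\xi_1,\dots,\xi_B)$. Here $\mathrm{col}:[w]\to[B]$ and $\xi_b\in\Gamma^{N+w}$ are uniform and independent. To sample, draw independent uniform $a_1,\dots,a_B\in[N]$ and set
$$\Xi_j=\xi_{\mathrm{col}(j)}\big(a_{\mathrm{col}(j)}+j\big).$$
A *generated square* is a $w\times w$ matrix obtained by drawing one key, drawing $w$ independent samples under that key as rows, and applying $\psi$ entrywise.

### B.1 Bias of the source

**Lemma B.2.** For $\mathsf{Shift}(w,B,N)$ and $\chi\ne1$,
$$\mathrm{bias}(\chi)\le\frac1N\Big(\frac1N+\frac sB\Big)^{\min\{|\chi|,s\}-1}.$$
In particular, if $B=8qs^2$ and $N\ge8qs$, the source is $(4qs/N,\,s)$-spread.

*Proof.* Fix the coloring, and let $J_b$ be the part of the support of $\chi$ with color $b$. The shifts are independent, so
$$\mathbb E[\chi(\Xi)\mid\kappa]=\prod_{b:\,J_b\ne\emptyset}\frac1N\sum_{a=1}^N\omega_{b,a},\qquad\omega_{b,a}=\prod_{j\in J_b}\chi_j(\xi_b(a+j)).$$

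For $a<a'$, the variable $\xi_b(a+\min J_b)$ occurs exactly once in $\omega_{b,a}\overline{\omega_{b,a'}}$, under a nontrivial character. That product therefore has mean zero. Consequently each factor above has expected squared modulus $1/N$. The strings are independent, so
$$\mathrm{bias}(\chi)=\mathbb E_{\mathrm{col}}\,N^{-h},$$
where $h$ is the number of colors on the support.

Keep only $\min\{|\chi|,s\}$ elements of the support, which cannot increase $h$. Reveal their colors one at a time. The first contributes a factor $1/N$. Each later element repeats a color with conditional probability at most $s/B$, and otherwise contributes $1/N$. This proves the bound.

For the last statement, we have $1/N+s/B\le\rho$. The bound is then at most $(N\rho)^{-1}\rho^{\min\{|\chi|,s\}}$, and $\rho^s\le e^{-2s}$. ∎

### B.2 Fast computation

**Lemma B.3.** Let $N\ge w$. A generated square can be drawn and multiplied exactly by a matrix $H\in\mathbb Z^{w\times k}$ with $O(\log n)$-bit entries in time $kBN\,\mathrm{polylog}(nBN)$.

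*Proof.* Split the table of Algorithm 1 according to the value of the offset:
$$\mathrm{Tab}_b(a)=\sum_{u\in\Gamma}\ \sum_{j=1}^w\psi\big(u+\xi_b(a+j)\big)\cdot\mathbf 1[\mathrm{col}(j)=b,\ \zeta_j=u]\,H_j .$$
For fixed $b$, $u$ and column of $H$, the inner sum is a correlation of two integer sequences of length at most $2N$. An exact FFT convolution computes it for all $a$ together. There are $qkB$ such convolutions. Each of the $w$ output rows is then a sum of $B$ table entries. ∎

### B.3 Proof of Theorem 4.1, Part 1, without the causal mask

Let $\widetilde Z$ be one generated square with $w=n$, $B=8qs^2$ and $N=\lambda n$, where $\lambda$ is as in Algorithm 1. Lemma B.3 gives the running time.

A row of the product is $Y=\sum_j\psi(U_j)H_j$. It takes at most $e^s$ values, so $I(U;Y)\le s$. By Lemmas A.2, A.3 and B.2, the distance is at most
$$\frac32\cdot n\cdot6\cdot\frac{4qs}{\lambda n}\,(s+1)\le\frac{72qs^2}{\lambda}\le\delta .\qquad∎$$

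## C Causal Attention Mask

We now prove Theorem 4.1, Part 1, for causal $M$. Pad $H$ with zero rows to a length $n'<2n$ that is a power of two, and number rows and columns from $0$. The extra output rows are discarded.

**Construction.** For $w=1,2,4,\dots,n'/2$ and each multiple $j_0$ of $2w$ in $[0,n')$, take the square
$$\text{rows }[j_0+w,\ j_0+2w)\ \times\ \text{columns }[j_0,\ j_0+w).$$
A pair $(i,j)$ with $j<i$ lies in exactly one such square. Its side $w$ is the value of the highest bit in which $i$ and $j$ differ.

Fill each square with an independent generated square, using $B=8qs^2$ and $N=\lambda w$. Fill the diagonal with independent Bernoulli$(p)$ entries, and put zeros above it.

**Proof of running time.** There are $n'/(2w)$ squares of side $w$. By Lemma B.3 they cost $nkB\lambda\,\mathrm{polylog}(ns/\delta)$ together. There are $\log_2n'$ sizes, and $B\lambda=O(s^4\delta^{-1}\log n)$.

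**Proof of error bound.** For independent Bernoulli$(p)$ variables $z_0,z_1,\dots$, define
$$E(j)=\mathrm{Ent}\Big(\sum_{j'<j}z_{j'}H_{j'}\Big).$$
Adding an independent variable cannot lower entropy, and $H$ is $s$-small. Hence
$$0=E(0)\le E(1)\le\dots\le E(n')\le s.\tag{2}$$

Start with a true dropout mask. Replace its squares by generated ones, one size at a time, **from the smallest size to the largest**. Consider the step that replaces side $w$.

The contribution of the diagonal and the smaller squares has the same law before and after the step. It is also independent of all other entries. Adding it cannot increase total variation distance, so we may omit it. We may then omit the rows that meet no square of side $w$, because their remaining sums are unchanged and independent of the rest.

Take a row $i\in[j_0+w,j_0+2w)$. Its entries in larger squares are exactly those in columns $j<j_0$, and these are still true dropout entries. Its remaining sum is
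$$Y=\sum_{j<j_0}Z_{ij}H_j+\sum_{j=j_0}^{j_0+w-1}\psi(U_j)H_j .$$
Before the step, $U$ is uniform. After the step, $U$ is a sample from the shift source of its square.

We regard the first sum as the internal randomness of the map $U\mapsto Y$. This map has at most $e^s$ possible outputs. For uniform $U$,
$$I(U;Y)=\mathrm{Ent}(Y)-\mathrm{Ent}(Y\mid U)=E(j_0+w)-E(j_0).$$

Given the keys of all squares of side $w$, the remaining row sums are independent. The distance incurred by the step is therefore at most
$$\frac32\sum_{j_0}w\cdot6\cdot\frac{4qs}{\lambda w}\Big(E(j_0+w)-E(j_0)+e^{-s}\Big)\le\frac{36qs}{\lambda}\,(s+ne^{-s})\le\frac{72qs^2}{\lambda}.$$
The initial bound comes from Lemmas A.2, A.3 and B.2. The first inequality uses (2), the disjointness of the column intervals, and the fact that there are at most $n$ of them. The second uses $s\ge\log n$.

There are $\lceil\log_2n\rceil$ steps, so the total distance is at most $\delta$. ∎

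## D Inverse Polynomial Distance

We prove Theorem 4.1, Part 2. Put $t=2C+4$, so that $\gamma=1/(2+t\log_2q)$ and $\gamma t<1$. Increase $s$ if necessary so that $s\ge t\log n$. Set $B=\lceil n^{1-\gamma}\rceil$ and $N=\lceil n^\gamma\rceil$, and assume that $n$ is large.

**Construction.** For a nonempty set $J$, there is a list of at most $(q|J|^{\log_2q})^t$ vectors in $\Gamma^J$ whose random member has uniform, $t$-wise independent coordinates. To build it, treat each prime factor $q'$ of $q$ independently. Take a field of characteristic $q'$ whose size lies between $|J|$ and $q'|J|$. Evaluate a uniform polynomial of degree less than $t$ at $|J|$ distinct points, and apply a fixed nonzero linear map to $\mathbb F_{q'}$.

Modify $\mathsf{Shift}(n,B,N)$ as follows: each sample adds, on every nonempty color class, a fresh uniform member of the list for that class. Draw one key and $n$ samples under it. Apply $\psi$ to obtain the rows of $\widetilde Z$.

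**Proof of error bound.** The modification multiplies $\mathbb E[\chi(\Xi)\mid\kappa]$ by a factor of modulus at most one. Since $s=n^{o(1)}$, we have $1/N+s/B\le\rho^2$. Lemma B.2 then gives
$$\mathrm{bias}(\chi)\le\rho^{2\min\{|\chi|,s\}}.\tag{3}$$

The new factor is zero if some color occurs on the support between $1$ and $t$ times. For it to be nonzero, the color of the first support element must recur on at least $t$ others. A union bound gives
$$\mathrm{bias}(\chi)\le(s/B)^t\qquad\text{for }1\le|\chi|\le s.\tag{4}$$

Let $\eta=(s/B)^{t/2}$. For $1\le|\chi|\le s$, the geometric mean of (3) and (4) gives $\mathrm{bias}(\chi)\le\eta\rho^{|\chi|}$. For $|\chi|>s$, (3) gives $\mathrm{bias}(\chi)\le e^{-4s}\le\eta e^{-2s}$, because $\eta\ge n^{-t/2}\ge e^{-s}$. So the source is $(\eta,s)$-spread.

Apply Lemmas A.2 and A.3 to the maps $U\mapsto\sum_jM_{ij}\psi(U_j)H_j$. The distance is at most
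$$9n\eta(s+1)=n^{1-(1-\gamma)t/2+o(1)}\le n^{-C-1/2+o(1)} .$$

**Proof of running time.** By the Chernoff bound, every color class has at most $2n^\gamma$ elements, except with probability $Be^{-n^\gamma/3}$. In the exceptional case set $\widetilde Z=0$. This adds $o(n^{-C})$ to the distance.

Otherwise, for each class, shift and list member, tabulate all prefix sums of the terms $\psi(\zeta_j+\Xi_j)H_j$ over the class. One class needs
$$O\big(n^\gamma\cdot n^{\gamma t\log_2q}\cdot n^\gamma\big)=O(n)$$
vectors. Each output row is a sum of at most one tabulated vector per class. The total time is $nBk\,\mathrm{polylog}(n)=n^{2-\gamma+o(1)}$. ∎

## E Gradient of the Entire Model

### E.1 Low-rank representation

We use the polynomial method of [AS23] in the following form. Put $R'=R+1$.

**Lemma E.1.** Let $d=O(\log n)$ and $R=o(\sqrt{\log n})$. There are maps $\phi,\varphi:[-R',R']^d\to\mathbb R^{k_0}$ with $k_0=n^{o(1)}$ such that
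$$\big|e^{\langle x,y\rangle/d}-\langle\phi(x),\varphi(y)\rangle\big|\le n^{-\omega(1)},\qquad\|\phi(x)\|_1\le n^{o(1)},\qquad\|\varphi(y)\|_\infty\le1 .$$
Both maps can be evaluated to any inverse polynomial accuracy in time $n^{o(1)}$.

*Proof.* Let $\varepsilon=R'^2/\log n=o(1)$ and $D=\lceil\log n/\sqrt{\log(1/\varepsilon)}\rceil=o(\log n)$. For each multi-index $\mathbf a$ of total degree less than $D$, set
$$\phi(x)_{\mathbf a}=(R'x/d)^{\mathbf a}/\mathbf a!,\qquad\varphi(y)_{\mathbf a}=(y/R')^{\mathbf a}.$$
There are at most $\binom{d+D}{D}=n^{o(1)}$ indices, and $\|\phi(x)\|_1\le e^{R'^2}=n^{o(1)}$.

The inner product is the Taylor polynomial of degree $D-1$ for the exponential, evaluated at $\langle x,y\rangle/d\in[-R'^2,R'^2]$. For large $n$, its error is at most
$$e^{R'^2}(eR'^2/D)^D\le n^{o(1)}\varepsilon^{D/2}=n^{-\omega(1)}.\qquad∎$$

### E.2 One product per layer

**Lemma E.2.** Suppose Assumption 3.1 holds and $c>0$ is a constant. There is a deterministic algorithm with the following properties.

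- **Part 1: access to the masks.** It uses $Z_\ell$ only through one product $(M\odot Z_\ell)H^{(\ell)}$. The integer matrix $H^{(\ell)}$ has $n^{o(1)}$ columns and $O(\log n)$-bit entries. It depends only on the input and the earlier products.
- **Part 2: running time.** Apart from these products, it takes time $n^{1+o(1)}$ for all masks.
- **Part 3: error bound.** For all masks under which the queries and keys are bounded by $R$, it returns $T_0,\dots,T_m$, $L$ and $\nabla_\theta L$ to accuracy $n^{-c}$.

*Proof.* Write $\partial$ for the derivative in one coordinate of $\theta$. Let the state $S_\ell$ consist of $T_\ell$ and its $P$ derivatives $\partial T_\ell$. It has $nd(P+1)=n^{1+o(1)}$ entries. For fixed masks, the chain rule defines an update $S_\ell=\Phi_\ell(S_{\ell-1})$.

**Evaluating one update.** From $S_{\ell-1}$, compute the query, key and value rows $Q_i,K_i,V_i$ and their derivatives. Row $i$ of the attention output is $\beta_i/(p\alpha_i)$, where
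$$\alpha_i=\sum_jM_{ij}A_{ij},\qquad\beta_i=\sum_jM_{ij}Z_{ij}A_{ij}V_j .$$
With $x_{ij}=(\langle\partial Q_i,K_j\rangle+\langle Q_i,\partial K_j\rangle)/d$, their derivatives are
$$\partial\alpha_i=\sum_jM_{ij}A_{ij}x_{ij},\qquad\partial\beta_i=\sum_jM_{ij}Z_{ij}A_{ij}\,(x_{ij}V_j+\partial V_j).$$

Let $y_j$ list the number $1$, the entries of $K_j$ and $V_j$, and all their derivatives. Define
$$h_j=\varphi(K_j)\otimes y_j\otimes y_j .$$
This vector has $k_0(1+2d(P+1))^2=n^{o(1)}$ entries.

Replace $A_{ij}$ by $\langle\phi(Q_i),\varphi(K_j)\rangle$. Then $\beta_i$ and every $\partial\beta_i$ become linear functions of $\sum_jM_{ij}Z_{ij}h_j$, with coefficients determined by row $i$ of the state. Likewise, $\alpha_i$ and $\partial\alpha_i$ become linear functions of $\sum_jM_{ij}h_j$, which prefix sums provide for all $i$.

Let row $j$ of $H^{(\ell)}$ be $2^{b_0}h_j$, rounded to integers with error at most one, where $b_0=O(\log n)$. The requested product gives each $\sum_jM_{ij}Z_{ij}h_j$ with error at most $n2^{-b_0}$. The quotient rule and the first derivatives of $g_\ell$ then complete the update, row by row, in total time $n^{1+o(1)}$.

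Suppose the incoming state is polynomially bounded and its queries and keys are bounded by $R'$. Then all coefficients above are polynomially bounded. Also $\alpha_i\ge e^{-R'^2}=n^{-o(1)}$, because $M_{ii}=1$. By Lemma E.1, a sufficiently large constant in $b_0=O(\log n)$ lets us evaluate $\Phi_\ell$ to any prescribed inverse polynomial accuracy $\epsilon'$.

**Error propagation.** The first and second partial derivatives of softmax are bounded by absolute constants, and mask entries lie in $\{0,1\}$. By item 2 of Assumption 3.1, each $\Phi_\ell$ therefore maps a polynomially bounded box into another such box, and is polynomially Lipschitz there in $\|\cdot\|_\infty$. Both bounds are uniform over masks.

Since $m$ is constant, all exact states lie in one box of polynomial radius. Let $\Lambda=\mathrm{poly}(n)$ be a common Lipschitz bound on that box enlarged by one. Choose $\Lambda\ge1$ so that it also covers the maps from a state to its queries and keys, and the map from $S_m$ to $(L,\nabla_\theta L)$.

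The algorithm stops and returns zero if a computed state leaves the enlarged box, or if a computed query or key entry exceeds $R'$ in absolute value. Thus Parts 1 and 2 hold for all masks.

Finally, suppose the exact queries and keys are bounded by $R$. Take $\epsilon'=n^{-c}/((m+2)\Lambda^{m+1})$, and compute $S_0$ to this accuracy. By induction, the error in $S_\ell$ is at most $(\ell+1)\Lambda^\ell\epsilon'$. This keeps the computed states, queries and keys within one of the exact ones, so the algorithm never stops early. The final error is at most $(m+2)\Lambda^{m+1}\epsilon'=n^{-c}$. ∎

## F Given Masks and Gaussian Noise

*Proof of Proposition 4.3.* Take $m=d=1$, $X=\mathbf 1_n$, $W_Q=W_K=0$, $W_V=1$, and $M$ all ones. Let $g_0$ be the identity, let $g_1$ return the attention output, and let $L$ be the sum of the outputs. Then
$$\frac{\partial L}{\partial W_V}=\frac1{pn}\sum_{i,j}Z_{ij}.$$

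**Proof of Part 1.** For $n\ge2$, an answer with error at most $n^{-2}$ determines $\sum_{i,j}Z_{ij}$. Condition on the coins of the algorithm and on everything it inspected. The sum of the other entries is binomial with at least $n^2/2$ trials. It takes each particular value with probability $O(1/n)$.

**Proof of Part 2.** The true derivative always lies in the lattice $(pn)^{-1}\mathbb Z$. With Gaussian entries, the derivative is Gaussian with constant variance $(1-p)/p$. It falls within $n^{-2}$ of that lattice with probability $O(1/n)$, which bounds the success probability of every coupling. ∎
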